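\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\wmax}{w_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mopt}{M_{\mathrm{opt}}}
\newcommand{\Msub}{M_{\mathrm{sub}}}
\newcommand{\Wopt}{W_{\mathrm{opt}}}
\newcommand{\y}[3]{y^{(#1)}_{#2\to #3}}

\begin{document}

\title{Max-Product for Maximum Weight Matching -- The Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst case of belief propagation for the assignment problem. The upper bound of $2n\wmax/\eps$ iterations (Bayati, Shah, Sharma 2008) was known to be tight within a factor of four (Holldack 2018). We show that its constant is optimal: some instances need $2(n-1)(\wmax/\eps-1)$ iterations. We then consider runs that are stopped early. A near-optimal matching is guaranteed only after a $(1-o(1))$-fraction of the worst-case convergence time, and it may fail to appear even once during a $(\frac12-o(1))$-fraction. Finally, for any constant $\rho>0$, the approximation ratio can stay below $\rho$ from the second iteration on for $\Omega(n\wmax/\eps)$ iterations.
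\end{abstract}

\section{Introduction}

The \emph{belief propagation algorithm} (BP) goes back to Pearl~\cite{pearl}. It is exact on trees, but it is mostly used on graphs with cycles, where guarantees are rare. The assignment problem is an exception. It asks for a perfect matching of maximum weight (MWM) in the complete bipartite graph $K_{n,n}$. In each iteration of the max-product version of BP, every node names one incident edge, its \emph{belief}. Bayati, Shah, and Sharma~\cite{bss} prove that the beliefs form the MWM after about $2n\wmax/\eps$ iterations. Here $\wmax$ is the largest absolute weight, and the \emph{uniqueness gap} $\eps>0$ is the lead of the MWM over the next best perfect matching. This guarantee extends to general graphs whose linear programming relaxation has a unique and integral optimum~\cite{bbcz,smw}. For random weights, Salez and Shah~\cite{ss} show that a bounded number of iterations assigns almost all nodes correctly.

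Lower bounds come from cycles whose two perfect matchings have almost the same weight. Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{bcmr} use cycles of length four in their smoothed analysis. Holldack~\cite{holldack} uses a cycle of length $2n$ to force $n\wmax/(2\eps)$ iterations, which to our knowledge is the best previous bound. He also studies the \emph{BP matching}, which consists of the edges named by both of their endpoints, and leaves open how many iterations are needed before it can be completed to a nearly optimal matching.

In Theorem~\ref{thm:main} we remove the factor of four: the upper bound of~\cite{bss} is attained up to the factor $(1-1/n)(1-\eps/\wmax)$. Would it help to settle for an approximation? Theorem~\ref{thm:late} shows that a guaranteed ratio of $1-o(1)$ takes asymptotically as long as convergence. Theorem~\ref{thm:always} shows that inspecting all intermediate BP matchings saves at most a factor of $2+o(1)$, and that they can be arbitrarily bad for a constant fraction of the time. This determines the order of the approximation time asked for in~\cite{holldack}.

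Section~\ref{sec:results} states the results. Sections~\ref{sec:main}, \ref{sec:late}, and~\ref{sec:always} prove Theorems~\ref{thm:main}, \ref{thm:late}, and~\ref{thm:always}, and Section~\ref{sec:conclusions} lists what remains open.

\section{BP for the Assignment Problem}
\label{sec:results}

The layers of $K_{n,n}$ are $A=\{\alpha_1,\dots,\alpha_n\}$ and $B=\{\beta_1,\dots,\beta_n\}$. We write $w_{uv}$ for the weight of $\{u,v\}$, $W(M)$ for the weight of a matching $M$, and $\Wopt$ for the weight of the MWM. We use the scalar form of BP, whose messages are
\begin{equation}\label{eq:bp}
\y{0}{u}{v}=0,\qquad
\y{t}{u}{v}=\max_{x\neq v}\big(w_{ux}-\y{t-1}{x}{u}\big),
\end{equation}
where $x$ ranges over the neighbors of $u$. In iteration $t\ge1$, node $u$ gives the edge $\{u,x\}$ the \emph{score} $w_{ux}-\y{t-1}{x}{u}$ and believes in the edge of highest score. The numbers $w_{uv}-\y{t}{u}{v}$ are the messages of the simplified min-sum algorithm of~\cite{bss}, which is shown there to have the same beliefs as max-product. As in~\cite{holldack}, we count iterations from one. Every belief that we establish is a strict maximum, so the rule for breaking ties does not matter.

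The \emph{convergence time} $\tau$ is the first iteration from which on every node always believes in its edge of the MWM. The following two bounds are known.

\begin{theorem}[Bayati, Shah, Sharma, \cite{bss}]\label{thm:bss}
If the MWM of $K_{n,n}$ is unique, then BP converges to it within $\lceil 2n\wmax/\eps\rceil$ iterations.
\end{theorem}

\begin{theorem}[Holldack, \cite{holldack}]\label{thm:holldack}
If $n\ge3$ and $0<\eps<\frac{\wmax}{4(n-2)}$, then some weights for $K_{n,n}$ with uniqueness gap $\eps$ require $\frac{n\wmax}{2\eps}$ iterations.
\end{theorem}

Which of the two constants is right? Our main result says that it is the larger one.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $0<\eps<\wmax$. Then $K_{n,n}$ has weights with largest absolute value $\wmax$ and uniqueness gap $\eps$ for which
\[
\tau\ \ge\ \frac{2n\wmax}{\eps}\Big(1-\frac1n\Big)\Big(1-\frac{\eps}{\wmax}\Big).
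\]
\end{theorem}

The range of $\eps$ no longer shrinks with $n$. Moreover, all our weights lie in $[-\wmax,\wmax]$, whereas the construction behind Theorem~\ref{thm:holldack} also uses the weight $-2\wmax$.

Adding a constant to all weights adds it to the messages~\eqref{eq:bp} for odd $t$ and leaves them unchanged for even $t$. Hence beliefs are invariant under shifts, and clearly also under positive scaling. For weights in an interval of length $R\ge\eps$, Theorem~\ref{thm:bss} takes the form
\begin{equation}\label{eq:upper}
\tau\le nR/\eps .
\end{equation}
(We recall the argument after Lemma~\ref{lem:walk}.) When we speak of approximation ratios, we take weights in $[0,\wmax]$, so the benchmark is $n\wmax/\eps$.

A \emph{completion} is a perfect matching that contains the BP matching. Theorem~3 of~\cite{holldack} gives weights for which all completions have ratio $1-\Theta(1/\sqrt{n\log n})$ during the first
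\begin{equation}\label{eq:old}
\min\Big\{(n\log n)^{\Theta(\sqrt{n/\log n})},\
\Theta\Big(\sqrt{\tfrac{\log n}{n^3}}\cdot\tfrac{\wmax}{\eps}\Big)\Big\}
\end{equation}
iterations. One may ask when a good completion is guaranteed, or when one appears for the first time. We begin with the former question.

\begin{theorem}\label{thm:late}
Let $q\ge3$ be odd, $n\ge3q$, and $0<\eps\le\frac{\wmax}{q+1}$. Then $K_{n,n}$ has weights in $[0,\wmax]$ with uniqueness gap $\eps$ such that, in some iteration
\[
t\ >\ \frac{n\wmax}{\eps}\Big(1-\frac{3}{q+1}\Big)\Big(1-\frac qn\Big),
\]
every completion has weight at most $(1-\frac1{2q})\Wopt$.
\end{theorem}

Suppose that $n\to\infty$, $\eps/\wmax\to0$, and $\delta\to0$. Letting $q$ grow slowly and using~\eqref{eq:upper}, we see that the worst-case number of iterations after which a $(1-\delta)$-approximate completion always exists is $(1-o(1))\,n\wmax/\eps$. The next theorem covers all iterations up to a given time.

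\begin{theorem}\label{thm:always}
In each of the following cases, $K_{n,n}$ has weights in $[0,\wmax]$ with uniqueness gap $\eps$ and the stated property.
\begin{enumerate}
\item[(a)] Let $\frac2n\le\gamma\le\frac18$ and $0<\eps\le\gamma\wmax$. In every iteration $t$ with
\[
1\le t\le\big(\tfrac12-3\gamma\big)\tfrac{n\wmax}{\eps},
\]
every completion has weight at most $(1-\gamma^2)\Wopt$.
\item[(b)] Let $\frac{48}n\le\rho<1$ and $0<\eps\le\rho\wmax/4$. In every iteration $t$ with
\[
2\le t\le\tfrac{\rho}{32}\cdot\tfrac{n\wmax}{\eps},
\]
every completion has weight at most $\rho\Wopt$.
\end{enumerate}
\end{theorem}

For $\gamma=n^{-1/5}$, part~(a) gives a larger loss than~\cite{holldack} and replaces~\eqref{eq:old} by $(\frac12-o(1))\,n\wmax/\eps$. The first term of the minimum disappears, and the second grows by a factor of order $n^{5/2}/\sqrt{\log n}$. By~\eqref{eq:upper}, at most a factor of $2+o(1)$ is left.

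Part~(b) has to skip $t=1$. In that iteration each edge of the BP matching is heaviest at both endpoints and displaces at most two optimal edges, so some completion has weight at least $\Wopt/2$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

We first outline the idea. Like Holldack~\cite{holldack}, we use a long cycle whose two perfect matchings differ by $\eps$. On a cycle, BP compares the two matchings along an unwrapped path~\cite{weiss}. Each full turn favors the optimal matching by $\eps$, but the incomplete last turn may favor the other one. In~\cite{holldack} this advantage comes from one heavy suboptimal edge, and the edges off the cycle are so light that they can be ignored. We instead make one \emph{optimal} edge almost as light as the edges off the cycle, and all other cycle edges almost as heavy as possible. The advantage is then nearly the whole range of the weights. The edges off the cycle can no longer be ignored, but a counting argument shows that they cannot correct the false belief.

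Our tool is the alternating path argument of~\cite{bss}, stated for a perfect matching $M$ that need not be optimal. The \emph{gain} of a walk is the weight of its edges outside $M$ minus the weight of its edges in $M$, counted with multiplicity. An \emph{$(M,v,t)$-walk} is a walk $v_0,\dots,v_{2t}$ with $v_t=v$ whose edges lie alternately outside and inside $M$, beginning outside.

\begin{lemma}\label{lem:walk}
If every $(M,v,t)$-walk has negative gain, then $v$ believes in its edge of $M$ in iteration $t$.
\end{lemma}

\begin{proof}
Let $\bar u$ be the partner of $u$ in $M$. Let $\Gamma_j(u)$ be the largest gain of an alternating walk with $j$ edges that leaves $u$ by an edge outside $M$, and let $\Gamma_0(u)=0$. We claim that $\y{j}{u}{\bar u}\le\Gamma_j(u)$. Equality holds for $j=0,1$. For $j\ge2$ and $x\ne\bar u$ we have $\bar x\ne u$, and so $\y{j-1}{x}{u}\ge w_{x\bar x}-\y{j-2}{\bar x}{x}$. By induction,
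\[
\y{j}{u}{\bar u}\le\max_{x\ne\bar u}\big(w_{ux}-w_{x\bar x}+\Gamma_{j-2}(\bar x)\big)=\Gamma_j(u).
\]
Now join walks attaining $\Gamma_t(v)$ and $\Gamma_{t-1}(\bar v)$ by the edge $\{v,\bar v\}$. Read in one of its two directions, the result is an $(M,v,t)$-walk. Thus $\Gamma_t(v)-w_{v\bar v}+\Gamma_{t-1}(\bar v)<0$, and
\[
w_{v\bar v}-\y{t-1}{\bar v}{v}>\y{t}{v}{\bar v}.
\]
The left side is the score of $\{v,\bar v\}$ at $v$, and the right side is the best score of any other edge at $v$.
\end{proof}

The argument of~\cite{bss} for~\eqref{eq:upper} now reads as follows. Let $M$ be the MWM. A closed alternating walk splits into simple alternating cycles, each with at most $2n$ edges and gain at most $-\eps$. An $(M,v,t)$-walk that is not closed can be closed by appending $\bar v_0$ and $v_0$, which lowers the gain by at most $R$. Its gain is therefore at most $R-(t+1)\eps/n$, which is negative for $t\ge\lfloor nR/\eps\rfloor$.

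We next define weights in $[0,1]$. They have more parameters than Theorem~\ref{thm:main} needs, because we reuse them in Section~\ref{sec:late}. Let $q\ge3$ and $L\ge1$ be integers with $N:=Lq\le n$, let $0<\eps\le\kappa<1$, and put
\[
\sigma:=\frac{1-\kappa}{q},\qquad\lambda:=\frac{\eps}{N}.
\]
Let $\pi(i)\in\{1,\dots,q\}$ be the residue of $i$ modulo $q$. On the cycle $\alpha_1,\beta_1,\dots,\alpha_N,\beta_N$, with indices modulo $N$, set
\begin{equation}\label{eq:weights}
w_{\alpha_i\beta_i}:=1-\sigma-\lambda,\quad
w_{\beta_i\alpha_{i+1}}:=\begin{cases}1&\text{if }\pi(i)<q,\\ \kappa&\text{if }\pi(i)=q.\end{cases}
\end{equation}
These weights are positive since $\sigma+\lambda\le1/q$. The $L$ edges of the last kind are called \emph{links}. For $i>N$, the \emph{padding edge} $\{\alpha_i,\beta_i\}$ has weight $1$. All other edges of $K_{n,n}$ are \emph{zero edges} of weight $0$.

Exactly two perfect matchings avoid the zero edges. One is $\Msub:=\{\{\alpha_i,\beta_i\}:1\le i\le n\}$. The other contains the links, and we call it $\Mopt$.

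To compare matchings we use dual variables, as is done in~\cite{bbcz}. For $i\le N$ define the \emph{prices}
\[
p(\alpha_i):=\tfrac\kappa2+(\pi(i)-1)\sigma,\quad
p(\beta_i):=\tfrac\kappa2+(q-\pi(i))\sigma,
\]
and give all other nodes the price $\frac12=\frac\kappa2+\frac q2\sigma$. Every price lies in $[\frac\kappa2,\frac\kappa2+(q-1)\sigma]$. The \emph{slack} of $\{u,v\}$ is $p(u)+p(v)-w_{uv}$.

\begin{proposition}\label{prop:gap}
The slack is $0$ on $\Mopt$, equal to $\lambda$ on the other cycle edges, and at least $\kappa$ on the zero edges. The matching $\Mopt$ is the unique MWM, and the uniqueness gap is $\eps$.
\end{proposition}

\begin{proof}
The slacks follow from $\kappa+q\sigma=1$ and from $p\ge\kappa/2$. For a perfect matching $M$, the difference $W(\Mopt)-W(M)$ is the total slack of $M$. This is $N\lambda=\eps$ for $\Msub$, and at least $\kappa\ge\eps$ if $M$ contains a zero edge.
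\end{proof}

Give every node a \emph{height} in $\{1,\dots,2q\}$ by
\[
h(\alpha_i):=2\pi(i)-1,\qquad h(\beta_i):=2\pi(i).
\]
Along the cycle the height forms a sawtooth: it rises in unit steps and falls back from $2q$ to $1$ at each link.

\begin{lemma}[Sawtooth Lemma]\label{lem:saw}
Let $t=kq+1$ for an integer $k\ge0$, and assume $t\lambda<(q-1)\sigma$. Then, in iteration $t$, every cycle node $v$ with $h(v)\equiv t$ or $h(v)\equiv1-t\pmod{2q}$ believes in its edge of $\Msub$.
\end{lemma}

\begin{proof}
Exchange $\alpha_i$ with $\beta_{N+1-i}$ for $i\le N$, and with $\beta_i$ for $i>N$. This map preserves the weights and $\Msub$, and on the cycle it turns the height $h$ into $2q+1-h$. We may therefore assume that $t-h(v)=2qj$ for an integer $j$.

Consider any $(\Msub,v,t)$-walk $v_0,\dots,v_{2t}$ in $K_{n,n}$. Heights are odd in $A$ and even in $B$, so $h(v)\equiv t\pmod 2$ gives $v_0\in B$. Hence the walk traverses its edges outside $\Msub$ from $B$ to $A$, and its edges in $\Msub$ from $A$ to $B$. Call a step a \emph{drop} if it uses a link or a zero edge. Every other step raises the height by exactly one, while a drop changes it by at least $1-2q$.

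Let $d_1$ and $d_2$ count the drops among the first and the last $t$ steps. The first half of the walk yields
\[
h(v)\ge h(v_0)+t-2qd_1>t-2qd_1,
\]
and so $d_1\ge j+1$. The second half yields
\[
2q\ge h(v_{2t})\ge h(v)+t-2qd_2=2q(k-j-d_2)+2,
\]
and so $d_2\ge k-j$. In total there are at least $k+1$ drops.

Each of the $t$ steps in $\Msub$ has weight at least $1-\sigma-\lambda$. Each of the other $t$ steps has weight at most $1$, and at most $\kappa=1-q\sigma$ if it is a drop. The gain is therefore at most
\[
t(\sigma+\lambda)-(k+1)q\sigma=t\lambda-(q-1)\sigma<0,
\]
and Lemma~\ref{lem:walk} applies.
\end{proof}

\begin{example}
Let $n=q=3$, $L=1$, and $\kappa=\eps=\frac14$. After scaling by $12$, the weights are
\[
(w_{\alpha_i\beta_j})_{i,j}=\begin{pmatrix}8&0&3\\12&8&0\\0&12&8\end{pmatrix}.
\]
The MWM has weight $27$ and contains $\{\alpha_3,\beta_2\}$, and the diagonal has weight $24$. In iteration $4$, the node $\beta_2$ of height $4$ gives its edges to $\alpha_1,\alpha_2,\alpha_3$ the scores $-7,1,-1$. It believes in the diagonal edge, as the lemma predicts.
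\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps':=\eps/(2\wmax)<\frac12$. Use the weights above with $q=n$, $L=1$, uniqueness gap $\eps'$, and $\kappa=\eps'$. Then $\lambda=\eps'/n$ and $\sigma=(1-\eps')/n$. By the Sawtooth Lemma, some node has a false belief in every iteration $t\equiv1\pmod n$ with
\[
t<X:=(n-1)(1/\eps'-1).
\]
Such iterations exist because $X>1$, and the last one satisfies $t\ge X-n$. Therefore
\[
\tau\ge X-n+1=2(n-1)\Big(\frac{\wmax}{\eps}-1\Big),
\]
which is the claimed bound. Finally, replace each weight $w$ by $(2w-1)\wmax$. The beliefs do not change, the largest absolute weight becomes $\wmax$, and by Proposition~\ref{prop:gap} the uniqueness gap becomes $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:late}}
\label{sec:late}

With a single link, the Sawtooth Lemma provides only two false beliefs. We now put many links on the same long cycle. We show that in a late iteration the BP matching contains all links, and also a suboptimal edge halfway between any two consecutive links. This forces many zero edges into every completion.

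By scaling we may assume $\wmax=1$. Use the weights of Section~\ref{sec:main} with $L=\lfloor n/q\rfloor\ge3$ and $\kappa=1/(q+1)\ge\eps$. Then $\sigma=\kappa$ and $\sigma/\lambda\ge N\ge3q$. The conditions
\begin{equation}\label{eq:window}
(q-2)\sigma<(t-1)\lambda,\qquad t\lambda<(q-1)\sigma
\end{equation}
describe an open interval of length $\sigma/\lambda-1>2q$. Fix an integer $t\equiv q+1\pmod{2q}$ in this interval.

\begin{lemma}\label{lem:late}
In iteration $t$, the cycle nodes of heights $q$ and $q+1$ believe in their edges of $\Msub$. All other cycle nodes believe in their edges of $\Mopt$.
\end{lemma}

\begin{proof}
The first statement is the Sawtooth Lemma. For the second, let $v$ be a cycle node that has an $(\Mopt,v,t)$-walk $v_0,\dots,v_{2t}$ of nonnegative gain. By Lemma~\ref{lem:walk} it suffices to show $h(v)\in\{q,q+1\}$.

Expressed in prices, the gain telescopes to
\[
p(v_0)-p(v_{2t})-S,
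\]
where $S$ is the total slack of the $t$ steps outside $\Mopt$. Each of them has slack at least $\lambda$, and $p(v_0)-p(v_{2t})\le(q-1)\sigma$. A zero edge would give $S\ge\sigma+(t-1)\lambda>(q-1)\sigma$ by~\eqref{eq:window}. Hence the walk stays on the cycle, and being alternating, it keeps its direction.

On the cycle, price differences are multiples of $\sigma$. Since $S=t\lambda>(q-2)\sigma$, we must have $p(v_0)-p(v_{2t})=(q-1)\sigma$. Thus $v_{2t}$ has the lowest price $\kappa/2$ and is an endpoint of a link. The last edge of the walk lies in $\Mopt$, so it is this link. Now go back $t$ steps. If $h(v_{2t})=2q$, then $h(v)\equiv t\equiv q+1$, and if $h(v_{2t})=1$, then $h(v)\equiv1-t\equiv q\pmod{2q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
As $q$ is odd, each cycle edge between the heights $q$ and $q+1$ lies in $\Msub$. By Lemma~\ref{lem:late}, the BP matching contains these $L$ edges and the $L$ links. Deleting their endpoints cuts the cycle into $2L$ paths with $q-2$ nodes each. This number is odd, so a completion covers at least one node of each path by a zero edge. It therefore has at least $L$ zero edges besides the $L$ links, and its weight is at most
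\[
L\kappa+n-2L=\Wopt-L.
\]
Since $\Wopt\le n$ and $L\ge n/(2q)$, this is at most $(1-\frac1{2q})\Wopt$. Finally, \eqref{eq:window} and $N>n-q$ give
\[
t>\frac{(q-2)\sigma}{\lambda}>\frac{q-2}{q+1}\cdot\frac{n-q}{\eps}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:always}}
\label{sec:always}

On a union of disjoint cycles, BP is correct whenever $t$ is a multiple of all cycle lengths (cf.~\cite{holldack}). A construction that fails in every iteration, however small $\eps$ is, thus needs another mechanism. We use two long cycles to mislead many short paths. The end nodes of each path overestimate their chance of being matched into a cycle, and so the two inner nodes settle for each other.

Again let $\wmax=1$. Take integers $m\ge2$ and $g\ge1$ with $m+g=\lfloor n/2\rfloor$, and put $m':=n-2g-m\in\{m,m+1\}$. In this section $\lambda:=\eps/m$. Take reals $c$ and $\eta$ with
\begin{equation}\label{eq:params}
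c\le\tfrac12,\qquad\lambda<\eta,\qquad\eps\le\min\{c,\,2c-\eta\}.
\end{equation}
Partition the nodes of $K_{n,n}$ into a cycle $C$ on $2m$ nodes, a cycle $C'$ on $2m'$ nodes, and $g$ paths on four nodes. Each path has two \emph{end nodes} and two \emph{inner nodes}. The nodes of $C$ in $B$ and the nodes of $C'$ in $A$ are called \emph{rich}. The weights are as follows.
\begin{itemize}
\item On both cycles they alternate between $1$ and $1-\lambda$.
\item On each path, the two \emph{outer edges} have weight $c$ and the \emph{middle edge} has weight $\eta$.
\item Each end node is joined with weight $1$ to every rich node of the opposite layer.
\item All remaining edges have weight $0$.
\end{itemize}
By~\eqref{eq:params}, all weights lie in $[0,1]$.

\begin{proposition}\label{prop:gap2}
The unique MWM consists of the outer edges and the cycle edges of weight $1$. Its weight is $n-2g+2cg$, and the uniqueness gap is $\eps$.
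\end{proposition}

\begin{proof}
Give rich nodes the price $1$, inner nodes the price $c$, and all other nodes the price $0$. All slacks are nonnegative, and they vanish on the stated matching. Let $M$ be a perfect matching of total slack less than $\eps$. At an inner node, every edge except the outer edge has slack at least $\min\{c,2c-\eta\}\ge\eps$. So $M$ contains all outer edges, and these cover the end nodes. A zero edge at a rich node has slack at least $1>\eps$. Hence each rich node is matched along its cycle, and $M$ contains a perfect matching of each cycle. The lighter perfect matchings of $C$ and $C'$ have slack $m\lambda=\eps$ and $m'\lambda\ge\eps$. Thus $M$ is the stated matching, and switching it on $C$ costs exactly $\eps$.
\end{proof}

The messages of the cycle nodes alternate between roughly $0$ and $1$, and they drift only slowly. To make this precise, let $\theta_t\in\{0,1\}$ be the parity of $t$, and let $\ell_t:=\lambda\lceil t/2\rceil$ for $t\ge-1$.

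\begin{lemma}\label{lem:drift}
For every $t\ge0$, each message $y=\y{t}{u}{v}$ satisfies
\begin{enumerate}
\item[(i)] $y\le\theta_t+\ell_{t-1}$ if $u$ is a cycle node,
\item[(ii)] $y\ge\theta_t-\ell_t$ if $u$ is a cycle node or an end node,
\item[(iii)] $y\ge\theta_t-\ell_t-1$ if $u$ is an inner node.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $t=0$ is clear. Let $t\ge1$, assume the bounds for $t-1$, and note that $\theta_t=1-\theta_{t-1}$ and $\ell_t=\ell_{t-2}+\lambda$.

An edge at a cycle node has weight at most $1$, and weight $0$ if it leads to an inner node. By (ii) and (iii), its score is at most $1-\theta_{t-1}+\ell_{t-1}$ in either case. This proves (i).

A cycle node or end node $u$ has at least two edges of weight at least $1-\lambda$ to cycle nodes. One of them avoids $v$, so (i) for $t-1$ gives
\[
y\ge1-\lambda-\theta_{t-1}-\ell_{t-2}=\theta_t-\ell_t.
\]
An inner node has at least two zero edges to cycle nodes, and in the same way $y\ge-\theta_{t-1}-\ell_{t-2}\ge\theta_t-\ell_t-1$.
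\end{proof}

\begin{lemma}\label{lem:middle}
The BP matching contains all middle edges in every iteration $t$ with
\[
2\le t\le(1-2c+\eta)\,m/\eps.
\]
If $\eta>c$, this also holds for $t=1$. In these iterations every completion has weight at most $n-2g+\eta g$.
\end{lemma}

\begin{proof}
Let $z_t$ be the largest message $\y{t}{u}{v}$ sent along any middle edge, in either direction. At an inner node, in iteration $t$, the middle edge has score at least $\eta-z_{t-1}$ and every other edge has score at most $z_t$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
z_t+z_{t-1}<\eta.
\end{equation}
Since $z_0=0$ and $z_1=c$, this holds for $t=1$ if $\eta>c$.

Let $t\ge2$ and let $u$ be an inner node. By Lemma~\ref{lem:drift}(ii), an edge from $u$ to a cycle node or an end node has score at most $c-\theta_{t-1}+\ell_{t-1}$. An edge to an inner node $x$ of another path has score $-\y{t-1}{x}{u}$. The middle edge at $x$ shows that $\y{t-1}{x}{u}\ge\eta-z_{t-2}$, and the outer edge at $x$ shows that $\y{1}{x}{u}\ge c$. Hence
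\begin{align*}
z_2&\le\max\{c-1+\lambda,\ -c\},\\
z_t&\le\max\{c-\theta_{t-1}+\ell_{t-1},\ z_{t-2}-\eta\}.
\end{align*}
By induction on $j$ we obtain
\begin{align*}
z_{2j+1}&\le c+j\lambda&&(j\ge0),\\
z_{2j}&\le\max\{c-1+j\lambda,\ -c-(j-1)\eta\}&&(j\ge1).
\end{align*}
Now put $j:=\lfloor t/2\rfloor\ge1$ and $j':=t-1-j\le j$, so that $\{t-1,t\}=\{2j,2j'+1\}$. Adding the two bounds gives
\[
z_t+z_{t-1}\le\max\{2c-1+(t-1)\lambda,\ j\lambda-(j-1)\eta\}.
\]
The first term is less than $\eta$ because $t\lambda\le1-2c+\eta$. The second is less than $\eta$ because $\lambda<\eta$. This proves~\eqref{eq:goal}.

A completion contains the $g$ middle edges and hence no outer edge. Each of its other edges of positive weight has weight at most $1$ and covers one of the $n-2g$ rich nodes.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:always}]
(a) Let $c=2\gamma$, $\eta=3\gamma$, $g=\lceil\gamma n\rceil$, and $m=\lfloor n/2\rfloor-g$. From $\gamma n\ge2$ and $\gamma\le\frac18$ we get
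\[
m\ge\tfrac n2-\gamma n-\tfrac32\ge\big(\tfrac12-2\gamma\big)n\ge4.
\]
As $\eps\le\gamma$, the conditions~\eqref{eq:params} hold, and $\eta>c$. Lemma~\ref{lem:middle} covers all iterations from $1$ up to
\[
(1-\gamma)m/\eps\ge\big(\tfrac12-3\gamma\big)n/\eps.
\]
By Proposition~\ref{prop:gap2}, every completion falls short of the optimum by at least $(2c-\eta)g\ge\gamma^2n\ge\gamma^2\Wopt$.

(b) Let $c=\frac14$, $\eta=\rho/8$, $m=\lceil\rho n/16\rceil$, and $g=\lfloor n/2\rfloor-m$. From $\rho n\ge48$ we get $m\ge3$ and
\[
n-2g\le2m+1\le\tfrac{\rho n}{8}+3\le\tfrac{3\rho n}{16}.
\]
In particular $g\ge1$. As $\eps\le\rho/4$, we have $\lambda\le\rho/12<\eta$, and the conditions~\eqref{eq:params} hold. Lemma~\ref{lem:middle} covers all iterations from $2$ up to $m/(2\eps)\ge\rho n/(32\eps)$. Every completion has weight at most
\[
\tfrac{3\rho n}{16}+\tfrac\rho8\cdot\tfrac n2=\tfrac{\rho n}{4},
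\]
whereas $\Wopt=n-\frac32g\ge\frac n4$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Theorems~\ref{thm:bss} and~\ref{thm:main} show that the worst-case convergence time of BP for the assignment problem is $(2-o(1))\,n\wmax/\eps$ whenever $n$ and $\wmax/\eps$ both tend to infinity. For nonnegative weights it is $(1-o(1))\,n\wmax/\eps$, and by Theorem~\ref{thm:late} the same number of iterations is needed to guarantee a completion of ratio $1-o(1)$. By Theorem~\ref{thm:always}, even a constant ratio is guaranteed only after $\Theta(n\wmax/\eps)$ iterations.

Three smaller questions remain. For fixed $n$ and $\eps\to0$, our bounds place the coefficient of $2\wmax/\eps$ between $n-1$ and $n$. For the first iteration with a near-optimal completion, they place the coefficient of $n\wmax/\eps$ between $\frac12$ and $1$. Finally, is the linear dependence on $\rho$ in Theorem~\ref{thm:always}(b) best possible?

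\end{document}
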